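# Asymptotic normality of the conditional mean residual life estimator: a short proof and the missing tail condition

Claude

*Autonomous unpublished manuscript*

**Abstract** The conditional mean residual life (MRL) function can be estimated from right censored data by integrating a kernel weighted product-limit estimator. McLain and Ghosh (2011) stated that this estimator is asymptotically normal when the covariate is real valued. Their argument combines a strong representation of the product-limit process with the functional delta method. We give a direct argument that uses one exact identity, one maximal inequality and Lindeberg's theorem. An uncensored example shows that the published statement is false without a condition on the right tail. Under the published regularity conditions, we prove that its conclusion holds if and only if the normalized error is negligible near the end of the support. The same identity yields an explicit integrability condition on the model that is sufficient for this. The bandwidth need only satisfy $nh\to\infty$ and $nh^5\to0$.

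**Keywords** Beran estimator · Central limit theorem · Mean residual life · Right censoring · Tail conditions

## 1 Introduction

How much longer a patient or a component can be expected to survive depends on the whole right tail of the lifetime distribution. For a survival time $T>0$ and a covariate $Z$, this expectation is the conditional mean residual life (MRL) function

$$m(t|z)=E[T-t\mid T>t,Z=z]=\int_t^\infty \frac{S_T(u|z)}{S_T(t|z)}\,du, \tag{1}$$

where $S_T(\cdot|z)$ is the conditional survival function and $0/0=0$. McLain and Ghosh (2011) estimate (1) by substituting the generalized product-limit estimator (GPLE) of Beran (1981) for $S_T$. Their Theorem 1 asserts that the resulting estimator is asymptotically normal.

The large sample theory of the GPLE was developed by Dabrowska (1987), González-Manteiga and Cadarso-Suárez (1994), and Iglesias-Pérez and González-Manteiga (1999), among others. McLain and Ghosh take weak convergence of the GPLE process from the last two papers and then differentiate the functional (1). Closely related is Veraverbeke (2008), who obtains asymptotic representations and normality for the mean and quantiles of a conditional residual lifetime. Zhao et al (2020) treat an index model by expanding an estimated cumulative hazard. Without covariates, it is well known that integrating the product-limit estimator over its entire support calls for tail conditions (Gill 1983; Stute 1995).

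In this paper we work with the MRL estimator itself and use no asymptotic result about the GPLE. The estimator solves a linear equation. Subtracting the population version of that equation expresses the error exactly through two ordinary kernel averages, with no random denominator. Consistency, normality and control of the tail all follow from this formula. The idea is due to van der Laan (1995), who found such an identity for nonparametric maximum likelihood estimators; see Gill (1994) and Bitouzé et al (1999) for the Kaplan–Meier case. Our contribution is its use for the kernel weighted MRL estimator, where the monotonicity of $t+m(t|z)$ removes the need for a functional limit theorem.

The published theorem cannot be proved exactly as printed, because it is false. Keeping its regularity conditions, we prove its conclusion under a tail condition that is also necessary. Our result therefore covers every model and bandwidth sequence for which the published assertion is true.

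Section 2 describes the estimator and gives the counterexample. Section 3 states our results, Sect. 4 checks the tail condition in two families of models, and Sect. 5 contains a discussion. The regularity conditions and proofs are collected in the appendix.

## 2 Limitations of the existing asymptotic theory

We observe $n$ independent copies $(X_i,\delta_i,Z_i)$ of $(X,\delta,Z)$, where $X=\min(T,C)$, $\delta=I(T\le C)$ and $Z$ is real valued with density $f_Z$. Given $Z$, the censoring time $C$ is independent of $T$. Write $S_C$ and $S_X=S_TS_C$ for the conditional survival functions of $C$ and $X$, and let $H(u|x)=\Pr(X\le u,\delta=1\mid Z=x)$. Fix a covariate value $z$ and put

$$\tau=\inf\{u:S_T(u|z)=0\},\qquad \tau_X=\inf\{u:S_X(u|x)=0\text{ for all }x\}.$$

An omitted covariate argument always equals $z$, and $S$ stands for $S_T(\cdot|z)$.

For a kernel $K$ and a bandwidth $h=h_n$, let

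$$w_i=\frac{K\{(z-Z_i)/h\}}{nhf_Z(z)},\qquad Y(u)=\sum_{i=1}^n w_iI(X_i\ge u),\qquad N(u)=\sum_{i=1}^n w_i\delta_iI(X_i\le u).$$

The GPLE and the associated MRL estimator are

$$\hat S(u)=I(u\le X_{(n)})\prod_{i:\,X_i\le u,\ \delta_i=1}\frac{Y(X_i+)}{Y(X_i)},\qquad \hat m(t)=\int_t^{\tau_X}\frac{\hat S(u)}{\hat S(t)}\,du, \tag{2}$$

where $X_{(n)}=\max_iX_i$. The normalization of the weights cancels, so these are the estimators $S_n^P$ and $m_n^P$ of McLain and Ghosh (2011). Define

$$\kappa=\frac{\int K^2}{f_Z(z)},\qquad D(u)=\int_0^u\frac{dH}{S_X^2},\qquad \sigma^2(t,b)=\kappa\int_t^b(Sm)^2\,dD.$$

Their Theorem 1 assumes conditions (A0)–(A4) of the appendix, $nh^5\to0$ and $(\log n)^3/(nh)\to0$. It asserts that, for every $t\in[0,\tau)$,

$$\sqrt{nh}\,\{\hat m(t)-m(t)\}\to^d N\{0,\Phi(t|z)\},\qquad \Phi(t|z)=\frac{\sigma^2(t,\tau)}{S(t)^2}. \tag{3}$$

The printed range of $t$ is $[0,\tau_X]$. However, the variance formula divides by zero for $t\ge\tau$, and at $t=\tau_X$ both $\hat m$ and $m$ vanish. The printed variance is

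$$\frac{\kappa}{S(t)^2}\left[\int_t^\tau S(u)\int_t^uS(y)D(y)\,dy\,du+\int_t^\tau S^2mD\,du-m(t)^2S(t)^2D(t)\right].$$

The bracket equals $\int_t^\tau\int_t^\tau S(u)S(y)\{D(u\wedge y)-D(t)\}\,dy\,du$, so this agrees with (3) by Tonelli's theorem.

The published proof uses weak convergence of $\sqrt{nh}(\hat S-S)$ on the whole of $[0,\tau_X]$. The results it invokes concern intervals on which $S_X$ is bounded away from zero (see also the discussion in Escobar-Bach and Van Keilegom 2019). Conditions (A0)–(A4) do not bridge this gap. They allow $\Phi=\infty$, as we show in Sect. 4, and (3) can fail even when $\Phi$ is finite and nothing is censored.

**Counterexample** Let $Z$ be uniform on $[-1,1]$, and let $C$ be uniform on $[2,3]$ and independent of $(T,Z)$. For $v=1-u\in(0,1]$ set

$$S_T(u|x)=\frac{v\{1+\theta(v,x)\}}{1+\theta(1,x)},\qquad \theta(v,x)=\frac{x^2}{x^2+v^4}.$$

The $v$-derivative of the numerator is $1-3\theta+4\theta^2>0$. Hence $S_T(\cdot|x)$ is a continuous survival function on $[0,1]$, and $S_T$ is infinitely differentiable on $[0,1)\times[-1,1]$. Take $z=0$, $K=\frac12I_{[-1,1]}$ and $h=n^{-1/4}$. All the published hypotheses hold, and $\Phi(0|0)=1/12$. On the other hand,

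$$m(0|x)=\frac{1+|x|\arctan(1/|x|)}{2\{1+\theta(1,x)\}}=\frac12+\frac{\pi|x|}{4}+O(x^2).$$

Since $\hat m(0)$ is the average of those $T_i$ with $|Z_i|\le h$, it equals $\frac12+\pi h/8+O(h^2)+O_p\{(nh)^{-1/2}\}$. Therefore

$$\sqrt{nh}\,\{\hat m(0)-m(0)\}=\frac{\pi}{8}\,n^{1/8}+O_p(1),$$

and (3) fails.

## 3 Asymptotic normality of the conditional MRL estimator

Let $q=1/S_C$, and consider the normalized error

$$\xi_n(t)=\sqrt{nh}\,S(t)\{\hat m(t)-m(t)\}.$$

Our argument rests on the following finite sample formula.

**Lemma 1** *(Exact identity) Under (A0)–(A4), for $0\le t<b<\tau$, with probability one*

$$\xi_n(t)-\xi_n(b)=\sqrt{nh}\int_{(t,b]}q\,\big\{(Y-S_X)(d\hat m+du)-\hat m\,d(N-H)\big\}. \tag{4}$$

Whatever the data, $\hat m$ is bounded by $\tau_X$ and $d\hat m+du$ is a positive measure of mass at most $\tau_X$. The right side of (4) can thus be bounded before anything is known about the accuracy of $\hat m$, and this gives consistency. Consistency then allows us to replace $\hat m$ by $m$ in (4), which leaves a sum of independent variables.

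**Lemma 2** *(Consistency) Under (A0)–(A4), if $nh\to\infty$ and $nh^5\to0$, then $E|\hat m(t)-m(t)|\to0$ for every $t\in[0,\tau)$.*

**Theorem 1** *(Asymptotic Normality) Assume (A0)–(A4), let $z\in\mathcal Z$, and let $nh\to\infty$ and $nh^5\to0$.*

*(I) For $0\le t<b<\tau$, we have $\xi_n(t)-\xi_n(b)\to^dN\{0,\sigma^2(t,b)\}$.*

*(II) The convergence (3) holds for every $t\in[0,\tau)$, with $\Phi(t|z)$ finite, if and only if*

$$\lim_{b\uparrow\tau}\ \limsup_{n\to\infty}\ \Pr\{|\xi_n(b)|>\eta\}=0\quad\text{for every }\eta>0. \tag{5}$$

*(III) If the model also satisfies the integrability condition (A5), then (5) holds, and hence so does (3).*

Condition (5) is implied by the premise of the published proof. Indeed, suppose that $\sqrt{nh}(\hat S-S)$ converges weakly in the supremum norm on $[0,\tau_X]$ to the Gaussian process $G$ used there, which vanishes beyond $\tau$. Then $\xi_n(b)\to^d\int_b^\tau G-m(b)G(b)$, and this limit is at most $2(\tau-b)\sup|G|$ in modulus. Part (III) establishes (5) without such a premise.

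## 4 Examples

Condition (A5) asks for an envelope $\rho$ that controls the variance and the smoothing bias in the tail. We check it in two settings where (A0)–(A4) are in force.

### 4.1 Follow-up beyond the largest lifetime

Suppose that $S_C(\tau|z)>0$. Suppose also that the second $x$-derivatives of $f_Z(x)S_X(u|x)$ and $f_Z(x)H(u|x)$ are bounded for $u<\tau_X$ and $x$ near $z$. Then $q$ is bounded, and the second differences in (A5) are $O(s^2)$ uniformly in $u$. A large constant serves as $\rho$, so (3) holds. The endpoint of the support is allowed to depend on the covariate.

### 4.2 Power tails with a common endpoint

Let $S_T(u|x)=(1-u)^{\alpha(x)}$ and $S_C(u|x)=(1-u)^{\beta(x)}$ on $[0,1]$, where $\alpha$ and $\beta$ are positive and twice continuously differentiable. Then $(Sm)^2dD$ is proportional to $(1-u)^{\alpha(z)-\beta(z)+1}du$. Hence $\Phi$ is finite exactly when $\beta(z)<\alpha(z)+2$.

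Put $\gamma=\alpha+\beta$. The functions in (A5) are $F_0=f_Z(1-u)^\gamma$ and $F_1=(\alpha/\gamma)F_0$. Their second $x$-derivatives are bounded by a multiple of $(1-u)^{\gamma(x)}\{1+\log^2(1-u)\}$. For any small $\eta>0$ we may therefore take $\rho(u)=c(1-u)^{\gamma(z)/2-\eta}$, with $c$ large and $s_0$ small. The integral in (A5) is then finite when $\beta(z)<\alpha(z)+2-2\eta$. In this family, (3) thus holds whenever its variance is finite.

## 5 Discussion

Identity (4) replaces the strong representation of the GPLE, the weak convergence of its process, and the Hadamard differentiation of the MRL functional. No almost sure rate is needed, which is why $(\log n)^3/(nh)\to0$ can be weakened to $nh\to\infty$.

The two tail conditions play different roles. Condition (5) marks exactly when the published conclusion is valid, but it refers to the estimator. Condition (A5) refers only to the model; it is sufficient, and we do not claim that it is necessary. Neither is needed for the restricted MRL, where the integrals in (1) and (2) stop at a fixed $b<\tau$. In that case the proof of part (I) applies to the restricted functions, and $\xi_n(b)=0$.

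## Appendix

Conditions (A0)–(A4) restate those of McLain and Ghosh (2011).

- **(A0)** $\tau_X<\infty$, and $S_X(\cdot|x)$ and $S_T(\cdot|x)$ have the same right endpoint for each $x\in\mathcal Z$.
- **(A1)** $T$, $C$ and $Z$ are absolutely continuous. The conditional survival functions are understood to be continuous.
- **(A2)** $Z$ is bounded, and $f_Z$ is bounded away from $0$ and $\infty$ on a closed neighborhood $\mathcal Z'$ of a compact interval $\mathcal Z$. For $x\in\mathcal Z$, $T$ and $C$ are independent given $Z=x$, and $S_X(\cdot|x)$ is bounded away from zero on some interval.
- **(A3)** $f_Z(x)$, $H(u|x)$ and $S_X(u|x)$ have continuous partial derivatives up to order two on $[0,\tau_X)\times\mathcal Z'$.
- **(A4)** $K$ is a symmetric density vanishing outside $[-1,1]$, with $\int K^2<\infty$.

The next condition is used only in part (III). Let $F_0(u|x)=f_Z(x)S_X(u|x)$, $F_1(u|x)=f_Z(x)\Pr(X>u,\delta=1\mid Z=x)$ and $\ell(u)=\tau_X-u$.

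- **(A5)** There are $s_0>0$ and a nonincreasing $\rho:[0,\tau)\to[0,\infty)$ with $\int_0^\tau\ell\rho\,dq<\infty$ such that, whenever $u<\tau$, $|s|\le s_0$ and $s^2\le S(u)$,

$$S_X(u|z+s)\le\rho(u)^2,\qquad |F_j(u|z+s)-2F_j(u|z)+F_j(u|z-s)|\le s^2\rho(u),\quad j=0,1.$$

By (A0) and (A1), $q$ is finite, continuous and nondecreasing on $[0,\tau)$. Below, $0\le t<b<\tau$, time integrals without limits are over $(t,b]$, and $c$ is a constant that may change from line to line. We discard the null event that two of the $X_i$ coincide or that one equals $t$. Put $e=\hat m-m$ and

$$U(u)=\sqrt{nh}\,\{Y(u)-S_X(u)\},\qquad V(u)=\sqrt{nh}\int_{[u,b]}d(N-H),\qquad \Delta(u)=\sup_{[u,b]}\,(|U|+|V|),$$

with $V(u)=0$ for $u>b$. Both $g=m$ and $g=\hat m$ are MRL functions of distributions on $[0,\tau_X]$. They are therefore right continuous and satisfy

$$0\le g\le\ell,\qquad g(u)+u\ \text{is nondecreasing}. \tag{6}$$

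*Proof of Lemma 1* We first show that

$$Y\,(d\hat m+du)=\hat m\,dN. \tag{7}$$

Let $\zeta=\inf\{u:\hat S(u)=0\}$. Before $\zeta$, the function $\hat m$ has slope $-1$ between uncensored observations. At an uncensored $X_i<\zeta$, (2) gives $\hat m(X_i-)=\hat m(X_i)\{1-w_i/Y(X_i)\}$, which is (7) at that point. At $\zeta$, $\hat m$ is continuous and equals zero. After $\zeta$, both $Y$ and $\hat m$ vanish. This proves (7).

Since $d(Sm)=-S\,du$, $S=qS_X$ and $dS=-q\,dH$,

$$d(Se)=S\,(d\hat m+du)+\hat m\,dS=q\,\{S_X(d\hat m+du)-\hat m\,dH\}.$$

Subtract $q\{Y(d\hat m+du)-\hat m\,dN\}$, which is zero by (7), and integrate over $(t,b]$. □

*Proof of Lemma 2* Let $R(g)$ be the right side of (4) with $g$ in place of $\hat m$. Integration by parts gives

$$R(g)=-q(t)g(t)V(t)-\int gV\,dq+\int q(U-V)(dg+du)+\int qV\,du. \tag{8}$$

If $g$ satisfies (6), then

$$|R(g)|\le3\Big\{\ell(t)q(t)\Delta(t)+\int\ell\Delta\,dq\Big\}. \tag{9}$$

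To see this, note that the expression in braces bounds the first two terms of (8) together. Each of the other two is at most $\int q\Delta\,d\nu$ in modulus, for a positive measure $\nu$ with $\nu(u,b]\le\ell(u)$. As $\Delta$ is nonincreasing, $q(u)\Delta(u)\le q(t)\Delta(t)+\int_t^u\Delta\,dq$. Fubini's theorem now bounds each of these two terms by the same expression.

It remains to bound the kernel averages. By the symmetry of $K$,

$$EU(u)=\frac{\sqrt{nh}}{2f_Z(z)}\int_{-1}^1K(s)\{F_0(u|z+hs)-2F_0(u|z)+F_0(u|z-hs)\}\,ds. \tag{10}$$

For $u\le b$ the same formula gives $EV(u)$, with $F_0(u|x)$ replaced by $F_1(u|x)-F_1(b|x)=f_Z(x)\{H(b|x)-H(u|x)\}$. For fixed $b$, (A3) shows that $EU$ and $EV$ are $O(\sqrt{nh^5})=o(1)$ uniformly on $[0,b]$.

For an interval $J$ whose finite endpoints lie in $[0,\tau)$, let

$$p_n(J)=n^2h\,E\{w_1^2I(X_1\in J)\}=\int_{-1}^1\frac{K^2(s)f_Z(z+hs)}{f_Z(z)^2}\Pr(X\in J\mid Z=z+hs)\,ds.$$

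By (A3), $p_n(J)\to\kappa\Pr(X\in J\mid Z=z)$. Writing $\operatorname{osc}_J$ for the oscillation over $J$, we have

$$E\operatorname{osc}_J(U-EU)\le8\,p_n(J)^{1/2},\qquad E\operatorname{osc}_J(V-EV)\le8\,p_n(J)^{1/2}. \tag{11}$$

Indeed, an increment of either process within $J$ is a centered sum over the observations in a subinterval of $J$. Replacing the centering by independent random signs costs at most a factor 2 in the expected supremum (symmetrization; van der Vaart and Wellner 1996, Lemma 2.3.1). Now condition on the data and order the $X_i$ that lie in $J$. Each signed sum is a difference of two partial sums. By Doob's $L^2$ inequality, the largest modulus of a partial sum has conditional mean at most $2\{nh\sum_iw_i^2I(X_i\in J)\}^{1/2}$. Jensen's inequality gives (11).

Both processes vanish for large arguments, so taking $J=[u,\infty)$ in (11) yields

$$E\Delta(u)\le16\,p_n([u,\infty))^{1/2}+\sup_{[u,b]}\,(|EU|+|EV|). \tag{12}$$

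For fixed $b$ it follows that $E\Delta(t)=O(1)$, and then $E|\xi_n(t)-\xi_n(b)|=O(1)$ by (4) and (9). Dividing by $\sqrt{nh}$ and using $|e|\le\tau_X$, we obtain $\limsup_nS(t)E|e(t)|\le\tau_XS(b)$. Let $b\uparrow\tau$. □

*Proof of Theorem 1* (I) By (8), with $W=q(U-V)$,

$$R(\hat m)-R(m)=-q(t)e(t)V(t)-\int eV\,dq+\int W\,de.$$

The first two terms are $o_p(1)$, because $\Delta(t)=O_p(1)$ while $E|e(t)|$ and $\int E|e|\,dq$ tend to zero by Lemma 2 and bounded convergence.

For the third term we use a Helly–Bray argument, as in Breslow and Crowley (1974). Fix $\eta>0$. By (10), (11) and the continuity of $q$ and $S_X$, we can partition $(t,b]$ into finitely many intervals $J_j=(t_{j-1},t_j]$ with $\limsup_nE\operatorname{osc}_{J_j}W\le\eta$. Let $e_j$ and $\mu_j$ be the increments of $e(u)$ and $m(u)+u$ over $J_j$. By (6), the variation of $e$ on $J_j$ is at most $2\mu_j+e_j$, and $\sum_j\mu_j\le\tau_X$. Comparing $W$ with $W(t_j)$ on $J_j$ gives

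$$\Big|\int W\,de\Big|\le3q(b)\Delta(t)\sum_j|e_j|+2\sum_j\mu_j\operatorname{osc}_{J_j}W.$$

The first term is $o_p(1)$ by Lemma 2, and the mean of the second has upper limit at most $2\tau_X\eta$. Since $\eta$ is arbitrary, $\xi_n(t)-\xi_n(b)=R(m)+o_p(1)$.

Because $dm+du=m\,dH/S_X$, we have $R(m)=\sqrt{nh}\sum_iw_i\psi(X_i,\delta_i)$, where $\psi$ is the bounded function

$$\psi(y,\delta)=a(y)-\delta\,q(y)m(y)I(t<y\le b),\qquad a(y)=\int I(u\le y)\,\frac{qm}{S_X}\,dH.$$

By (8) and (10), $ER(m)\to0$. Moreover,

$$E(\psi^2\mid Z=x)=\int S_X(\cdot|x)\,d(a^2)+\int(q^2m^2-2aqm)\,dH(\cdot|x),$$

which is continuous in $x$ by (A3). At $x=z$ it equals $\int q^2m^2\,dH$, because $S_X\,d(a^2)=2aqm\,dH$. Hence

$$\operatorname{Var}R(m)=n^2h\,E(w_1^2\psi^2)+o(1)\to\kappa\int q^2m^2\,dH=\sigma^2(t,b).$$

The $i$th summand of $R(m)$ is bounded in modulus by $cK\{(z-Z_i)/h\}/\sqrt{nh}$. Lindeberg's condition therefore follows from $\int_{-1}^1K^2I(cK>\eta\sqrt{nh})\,ds\to0$ for every $\eta>0$. This proves (I).

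(II) If (3) holds with finite variance for all $t<\tau$, then $\xi_n(b)\to^dN\{0,\sigma^2(b,\tau)\}$. Since $\sigma^2(b,\tau)\to0$ as $b\uparrow\tau$, (5) follows.

Conversely, assume (5). Choose $b_0<\tau$ such that $\limsup_n\Pr\{|\xi_n(b)|>1\}\le1/4$ for all $b\in[b_0,\tau)$. By (I), a $N\{0,\sigma^2(b_0,b)\}$ variable then exceeds 2 in modulus with probability at most $1/2$. Thus $\sigma^2(b_0,b)$ stays bounded as $b\uparrow\tau$, and $\Phi$ is finite. For real $\lambda$ and $\eta>0$,

$$\big|E\exp\{i\lambda\xi_n(t)\}-E\exp[i\lambda\{\xi_n(t)-\xi_n(b)\}]\big|\le|\lambda|\eta+2\Pr\{|\xi_n(b)|>\eta\}.$$

Let $n\to\infty$, then $b\uparrow\tau$, then $\eta\downarrow0$. By (I) and (5), $\xi_n(t)\to^dN\{0,\sigma^2(t,\tau)\}$, which is (3).

(III) Fix $t<\tau$. For large $n$, choose $b=b_n\in(t,\tau)$ with $S(b_n)=h^2$. Then $|\xi_n(b_n)|\le\tau_X\sqrt{nh^5}\to0$. Relations (4) and (9)–(12) are not asymptotic, so they hold for this $b$.

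The bounds in (A5) apply whenever $u\le b_n$ and $|s|\le h$. They give $p_n([u,\infty))\le c\rho(u)^2$. By (10), they also bound the last term of (12) by $c\sqrt{nh^5}\rho(u)$. The right side of (12) is therefore at most $c\rho(u)$ on $[t,b_n]$, and it converges pointwise to $16\{\kappa S_X(u)\}^{1/2}$. Taking expectations in (9) and using dominated convergence,

$$\limsup_{n\to\infty}E|\xi_n(t)|\le48\sqrt\kappa\,\Big\{k(t)q(t)+\int_t^\tau k\,dq\Big\},\qquad k=\ell\sqrt{S_X}.$$

The function $k$ decreases to zero at $\tau$, and $\int_0^\tau k\,dq<\infty$ because $k\le\ell\rho$. For $t_0<t$, the expression in braces is at most $k(t)q(t_0)+\int_{t_0}^\tau k\,dq$. Letting $t\uparrow\tau$ and then $t_0\uparrow\tau$ shows that it tends to zero. Markov's inequality gives (5). □
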